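# A Critical Exponent for Transport Loss: Lower Bounds for Gaussian-Mixture Euler Networks on a Union of Two Lines

Claude

*Autonomous unpublished manuscript*

## Abstract

Transport loss, the residual behind MeanFlow and continuous-time consistency training, bounds flow-map regression error from above. Recent work proves polynomial guarantees in this loss for Euler networks built from low-rank Gaussian mixtures, under a stability condition. We show that this condition forces components of equal rank to share one covariance range. We then analyze the simplest excluded target: a mixture of standard Gaussians on the two axes of the plane.

For each time cutoff $\epsilon$, the $p$-th power transport loss has an explicit critical exponent $p_\epsilon=1+2\epsilon+O(\epsilon^2)$. For $1\le p<p_\epsilon$, Euler networks learn at the parametric rate. For $p>p_\epsilon$, which includes the squared loss when $\epsilon\le0.217$, we prove two lower bounds. (i) If the weights are unequal, the depth-$m$ network with the *exact* velocity has transport loss at least $\exp(m^c)$ for large $m$, although its regression error vanishes. (ii) Every learner that sees $n$ data points and returns a two-component, rank-one Euler network with bounded parameters, of any depth, has worst-case transport loss at least $(\log n)^{-C}$.

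Over unrestricted maps, both losses have minimax rate $n^{-\min(p,p_\epsilon)/2+o(1)}$ on this family. Euler networks attain that rate in regression error. The statistical lower bounds concern data samples, not noiseless velocity labels.

## 1 Introduction

One-step generators approximate the flow map of a probability flow ODE (Boffi et al., 2024; Geng et al., 2025). The map is not observed, so training penalizes violations of the transport equation that it satisfies. Anonymous (2026), hereafter *the source paper*, calls this penalty transport loss and shows that it dominates regression error.

The source paper also studies networks made of $m$ Euler steps of Gaussian-mixture velocities. For components of rank $d^*$, it proves that the network with the true parameters has transport loss $O((1+d^*)^4/m^2)$, and it derives a polynomial learning bound. Both results assume a global one-sided Lipschitz bound on the velocity. Low-rank mixtures are attractive because they model unions of subspaces (Wang et al., 2025). This raises a first question: *Do the guarantees extend to a union of distinct subspaces?*

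The answer depends on how tight the surrogate is. A flow map stretches space strongly near the trajectories that separate two modes. Misplacing those trajectories slightly affects few samples, but the transport residual multiplies the error by the stretching factor. Our second question is: *Can transport loss be much harder to make small than the error it controls?*

We answer both questions with a planar mixture that has one unknown weight.

### 1.1 Contributions

**The scope of the stability condition.** For components of equal rank, the condition holds only if all covariances have the same range (Proposition 4.1).

**A critical exponent for Euler networks.** On two orthogonal lines, the $p$-th power transport loss can be made $O(n^{-p/2})$ when $1\le p<p_\epsilon$ (Theorem 5.1). When $p>p_\epsilon$ and the weights are unequal, the loss of the exact-velocity network diverges with depth (Theorem 5.2). In the same range of $p$, reaching loss $\eta$ uniformly over the weight takes $\exp(\eta^{-c})$ data points (Theorem 5.4). This holds for every algorithm that returns a network with bounded, two-component, rank-one layers. The depth is unrestricted and the layers may differ.

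**Minimax rates for unrestricted maps.** On the same family, the optimal rate in either loss is $n^{-\min(p,p_\epsilon)/2+o(1)}$ (Theorem 6.1). For two orthogonal subspaces of growing dimension, no estimator based on data samples has risk $\mathrm{poly}(d^*)\,n^{-s}$ with $s>1/2$.

## 2 Related Work

**Theory of Flow-Map Learning.** The Eulerian residual and its Wasserstein guarantee appear in Boffi et al. (2024). The network class, the regression bound, and the differentiated Euler recursion used below come from the source paper. Gao et al. (2026) and Yakovlev (2026) give upper bounds for flow maps of structured targets. Nath et al. (2026) show that gradient descent on these objectives can diverge, and they analyze normalized updates. Zhou (2026) constructs accurate but inexact velocities whose Euler samplers diverge in Wasserstein distance. In Theorem 5.2 the velocity is exact and the sampler converges, but the surrogate diverges.

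**Regularity and Stability of Transport Maps.** He & Zhang (2025) show that unequal covariances can make the Hessian of a mixture's log density large. Proposition 4.1 gives a necessary condition for it to be bounded, for any number of components. Under a one-sided Hessian bound along the flow, Chewi et al. (2026) control the squared distance between flow maps by relative entropy. Theorem 6.1 finds the exact statistical exponent in a family where their hypothesis fails.

**Low-Density Bottlenecks.** Salmona et al. (2022) and Tam et al. (2026) show that generators need large derivatives to separate modes. Bottlenecks also degrade score matching (Koehler et al., 2023), and tails produce nonstandard rates for smoothed empirical measures (Block et al., 2022). Our argument uses the same competition between tail mass and bottleneck mass. We combine it with a rigidity theorem, which shows that an accurate Euler network cannot smooth the bottleneck away.

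## 3 Preliminaries

**Notation.** Fix $\epsilon\in(0,1)$ and $p\ge1$. Positive constants $c,C$ may depend on $\epsilon$, $p$, and the parameter bounds $R_\lambda,R_\mu$ below. They never depend on the depth $m$ or the sample size $n$.

**Flow Matching.** For data $x_0$ and independent standard Gaussian noise $x_1$, let $\rho_t$ be the law of $x_t=(1-t)x_0+tx_1$. The velocity is $v(z,t)=\mathbb E[x_1-x_0\mid x_t=z]$. The flow map $X(z,r,t)$ follows $\dot z=v(z,t)$ from time $t$ to time $r\le t$.

A *candidate map* is a $C^1$ map $\Phi(z,r,t)$ with $\Phi(z,t,t)=z$. With $\mathcal D=\partial_t+v\cdot\nabla$, its transport and regression losses are

$$\mathcal L_p(\Phi)=\mathbb E\|\mathcal D\Phi(z,r,t)\|^p,\qquad \mathcal R_p(\Phi)=\mathbb E\|\Phi(z,r,t)-X(z,r,t)\|^p.$$

Here $t\sim\mathrm{Unif}[\epsilon,1]$, $r\sim\mathrm{Unif}[\epsilon,t]$, and $z\sim\rho_t$. The source paper uses $p=2$.

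Along a trajectory, $\Phi-X=\int_r^t\mathcal D\Phi\,ds$. The density of $(r,t)$ is at least one and decreases in $t$. Jensen's inequality and Fubini's theorem therefore give

$$\mathcal R_p\le\mathcal L_p.\tag{1}$$

**Euler Networks.** A layer is a mixture parameter $\theta=(\pi_k,\mu_k,\Sigma_k)_{k\le K}$ with velocity $v_\theta$. Put $\Delta=(t-r)/m$ and $\tau_j=t-j\Delta$. The network with layers $\theta_0,\dots,\theta_{m-1}$ is

$$z^0=z,\qquad z^{j+1}=z^j-\Delta v_{\theta_j}(z^j,\tau_j),\qquad \Phi(z,r,t)=z^m.$$

The source paper gives each layer the same number of components and the same rank bound as the target. It requires $\|\mu_k\|\le R_\mu$ and $\|\Sigma_k\|_{\rm op}\le R_\lambda$. Its Assumption 6.4(v) also imposes, on the target and on every layer,

$$D_zv_\theta(z,t)\succeq-LI\quad\text{for all }z\text{ and }t\in[\epsilon,1].\tag{S}$$

Fix $R_\lambda\ge1$ and $R_\mu\ge0$. Let $\mathcal E$ be the class of planar networks of all depths with $K=2$, covariances of rank at most one, and these parameter bounds. We do not impose (S) on $\mathcal E$.

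## 4 Stability and Unions of Subspaces

**Proposition 4.1 (Stability forces a common subspace).** *Suppose a finite Gaussian mixture with positive weights satisfies (S) for some finite $L$. Then the range of one covariance contains the ranges of all the others. If the ranks are equal, the ranges coincide.*

The following family is the smallest that this excludes.

**Definition 4.2 (Two-line model).** For $a\in[1/4,3/4]$, the data law is

$$P_a=a\,\mathcal N(0,e_1e_1^\top)+(1-a)\,\mathcal N(0,e_2e_2^\top).$$

Write $\theta_a$, $X_a$, $\mathcal L_p^a$, and $\mathcal R_p^a$ for its parameter, flow map, and losses. Let $\Phi_{a,m}\in\mathcal E$ be the depth-$m$ network whose layers all equal $\theta_a$.

This flow can be integrated explicitly. Introduce

$$\lambda=\frac{1-t}{t},\quad y=\frac zt,\quad u=\tfrac12\log(1+\lambda^2),\quad q=e^{-u}|y_1y_2|,\quad \zeta=\log\Big|\frac{y_1}{y_2}\Big|.$$

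We write $\lambda_t,u_t$ when the time matters. Let $f_q(x)\propto e^{-q\cosh x}$ be a probability density on $\mathbb R$, with distribution function $F_q$.

**Lemma 4.3 (Conserved quantities).** *Given $q$, the density of $\zeta$ is $g_a=af_q(\zeta-u)+(1-a)f_q(\zeta+u)$. The flow of $P_a$ preserves the signs of the coordinates, the value of $q$, and*

$$H_a=aF_q(\zeta-u)-(1-a)F_q(-\zeta-u).$$

*Given $q$, the variable $H_a$ increases with $\zeta$ and is uniform on $(a-1,a)$.*

Define

$$A=\cosh u_\epsilon-1,\qquad p_\epsilon=1+1/A.$$

Up to powers of $q$, the level $q$ has probability $e^{-q}$. At time $\epsilon$, its conditional density between the two lines is about $e^{-Aq}$. The flow thus stretches a set of conditional mass $e^{-Aq}$ by a factor $e^{Aq}$. This set contributes $e^{((p-1)A-1)q}$ to a $p$-th moment, which explains the value of $p_\epsilon$.

We have $p_\epsilon=1+2\epsilon+O(\epsilon^2)$. Also, $p_\epsilon<2$ exactly when

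$$\epsilon<\epsilon_c=\Big(1+\sqrt{6+4\sqrt3}\Big)^{-1}\approx0.2176.$$

## 5 A Critical Exponent for Euler Networks

### 5.1 Approximation

**Theorem 5.1 (Convergence below the critical exponent).** *Let $a,a'\in[1/4,3/4]$, and let $m$ be sufficiently large.*

*(i) If $1\le p<p_\epsilon$, then $\mathcal L_p^a(\Phi_{a',m})\le C(|a-a'|+1/m)^p$.*

*(ii) If $1\le s<p_\epsilon\le p$, then $\mathcal R_p^a(\Phi_{a',m})\le C_s(|a-a'|+1/m)^s$.*

*(iii) For any finite Gaussian mixture, the exact-velocity network has $\mathcal L_1=O(1/m)$. Here the constant may depend on the mixture and the dimension.*

**Theorem 5.2 (Divergence above the critical exponent).** *Let $p>p_\epsilon$. For each $a\ne1/2$ there is $c>0$ such that, for all large $m$,*

$$\mathcal L_p^a(\Phi_{a,m})\ge\exp(m^c).$$

*Moreover, for every $a$ and every $a'\ne a$, the exact flow map $X_{a'}$ has $\mathcal L_p^a(X_{a'})=\infty$.*

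The network $\Phi_{a,m}$ is the one used to prove Theorem 6.5 of the source paper, so that construction fails without (S). The two theorems also single out $p=1$. It is the only exponent $p\ge1$ for which the construction works for every finite mixture and every cutoff.

### 5.2 Learning from Data

A learner may choose the layers freely. We first show that accuracy removes most of this freedom. Let

$$|\theta|_a=|\pi_1-a|+\sum_{k=1}^2\big(\|\mu_k\|+\|\Sigma_k-e_ke_k^\top\|_{\rm op}\big),$$

minimized over the two labelings of $\theta$. For a network of depth $m$, put

$$W_a(\Phi)=\frac1m+\frac1m\sum_j|\theta_j|_a.$$

**Proposition 5.3 (Rigidity).** *For each $a$ there are $c,C>0$ such that $W_a(\Phi)\le C\,\mathcal R_1^a(\Phi)^c$ for every $\Phi\in\mathcal E$.*

The layers satisfying (S) with a fixed $L$ form a closed set that omits $\theta_a$. Networks restricted to such layers therefore have an error floor at every depth. Dropping (S) removes the floor in regression error, but transport loss stays hard.

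**Theorem 5.4 (Sample complexity lower bound).** *Let $p>p_\epsilon$, and let $n$ be sufficiently large. Suppose a possibly randomized algorithm maps $n$ independent samples from $P_a$ to a network $\hat\Phi\in\mathcal E$. Then*

$$\sup_a\Pr\big(\mathcal L_p^a(\hat\Phi)\ge(\log n)^{-C}\big)\ge\tfrac14.$$

*Hence, for small $\eta$, attaining loss below $\eta$ with probability $0.8$ for every $a$ requires $n\ge\exp(\eta^{-c})$.*

*Proof sketch.* Every layer velocity solves the same viscous Burgers equation. Its nonlinearity is strictly convex, and we use this to show that an average of layers is accurate only if most layers are. Such a network puts almost no mass between the two lines, up to a level $q$ of order $\log n$. Two statistically indistinguishable weights require different amounts of mass on each side. Under one of them, the difference must cross the nearly empty region, and Hölder's inequality makes that expensive. Details are in Appendix B. □

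**Remark 5.5 (Observation model).** Theorem 5.4 covers any procedure computed from the data and independent noise, including distillation from a teacher trained on those data. Theorem 6.6 of the source paper instead assumes noiseless velocity labels. One generic label of that kind reveals $a$, so Theorem 5.4 does not apply to that model. Theorem 5.2 involves no estimation.

## 6 Minimax Rates for Unrestricted Maps

**Theorem 6.1 (Minimax exponent).** *Let the infimum below range over candidate maps computed from $n$ independent data points.*

*(i) In the two-line model, for each $p\ge1$,*

$$\inf_{\hat\Phi}\sup_a\mathbb E\,\mathcal L_p^a(\hat\Phi)=n^{-\min(p,p_\epsilon)/2+o(1)}.$$

*The same holds for $\mathcal R_p^a$, where networks in $\mathcal E$ attain the rate. If $p<p_\epsilon$, both risks are $\Theta(n^{-p/2})$, and $\mathcal E$ attains both.*

*(ii) Replace the lines by orthogonal $d^*$-dimensional subspaces of $\mathbb R^{2d^*}$, each carrying a standard Gaussian. For large $d^*$ and $n\le e^{Ad^*/2}$, both minimax risks are at least $(d^*)^{-C}n^{-1/2}$.*

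Table 1 collects the results for the squared losses.

| Loss and output class | $\epsilon>\epsilon_c$ | $\epsilon<\epsilon_c$ |
|---|---|---|
| Regression, all maps or $\mathcal E$ | $\Theta(1/n)$ | $n^{-p_\epsilon/2+o(1)}$ |
| Transport, all maps | $\Theta(1/n)$ | $n^{-p_\epsilon/2+o(1)}$ |
| Transport, $\mathcal E$ | $\Theta(1/n)$ | at least $(\log n)^{-C}$ |

Table 1: **Minimax risk in the two-line model for $p=2$.** At $\epsilon=0.1$, $p_\epsilon/2\approx0.64$.

**Remark 6.2 (Design implications).** Conditional on the component label, the flow map is linear and does not depend on $a$. The cluster-conditioned GMRFlow model of the source paper therefore avoids this obstruction. The role of $p=1$ is also consistent with the use of pseudo-Huber losses (Song & Dhariwal, 2024) and tangent normalization (Lu & Song, 2024). Our results concern loss values and make no claim about stop-gradient training dynamics.

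## 7 Conclusion

On a union of two lines, transport loss has a critical exponent that tends to one with the cutoff. Above it, Euler mixture networks learn the flow map at a polynomial rate, while their transport loss decays at best polylogarithmically. Three cases remain open: networks at $p=p_\epsilon$, layers with extra components, and the best untied network when $a$ is known exactly.

## References

Anonymous. Learning long-horizon flow maps in high dimensions: From a regression surrogate to efficient statistical learning. ICLR 2027 submission, 2026.

A. Block, Z. Jia, Y. Polyanskiy, and A. Rakhlin. Rate of convergence of the smoothed empirical Wasserstein distance. arXiv:2205.02128, 2022.

N. Boffi, M. Albergo, and E. Vanden-Eijnden. Flow map matching with stochastic interpolants. arXiv:2406.07507, 2024.

S. Chewi, K. Eichinger, and A.-A. Pooladian. Near-Lipschitz stability of the Kim–Milman flow map. arXiv:2606.23383, 2026.

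W. Gao, M. Li, L. Shi, and H. Zhou. A quantitative approximation framework for flow distillation in diffusion models. arXiv:2606.03820, 2026.

Z. Geng, M. Deng, X. Bai, J. Z. Kolter, and K. He. Mean flows for one-step generative modeling. arXiv:2505.13447, 2025.

Y. He and C. Zhang. On the query complexity of sampling from non-log-concave distributions. arXiv:2502.06200, 2025.

F. Koehler, A. Heckett, and A. Risteski. Statistical efficiency of score matching: The view from isoperimetry. *ICLR*, 2023.

C.-H. Lai, Y. Takida, N. Murata, T. Uesaka, Y. Mitsufuji, and S. Ermon. FP-Diffusion: Improving score-based diffusion models by enforcing the underlying score Fokker–Planck equation. *ICML*, 2023.

C. Lu and Y. Song. Simplifying, stabilizing and scaling continuous-time consistency models. arXiv:2410.11081, 2024.

I. Nath, T. Stanic, A. J. Bose, G. Gidel, and Q. Bertrand. On the stability and convergence of flow map training. arXiv:2610.20674, 2026.

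A. Salmona, V. De Bortoli, J. Delon, and A. Desolneux. Can push-forward generative models fit multimodal distributions? *NeurIPS*, 2022.

Y. Song and P. Dhariwal. Improved techniques for training consistency models. *ICLR*, 2024.

E. Tam, Q. Liu, B. Engelhardt, and R. Bai. Intrinsic gradient barriers in pushforward deep generative models. arXiv:2610.34484, 2026.

A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

P. Wang, H. Zhang, Z. Zhang, S. Chen, Y. Ma, and Q. Qu. Diffusion models learn low-dimensional distributions via subspace clustering. *CAMSAP*, 2025.

K. Yakovlev. Escaping the curse of dimensionality in one-step flow-based generative models. arXiv:2611.15447, 2026.

Y. Zhou. Small score and velocity estimation errors do not guarantee Wasserstein convergence in diffusion and flow matching. arXiv:2607.08757, 2026.

# Appendix

## A Proofs in Section 4

### A.1 Preliminary Estimates

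From now on we replace a map $\Phi$ by $\Phi(ty,r,t)/r$ and keep the same letter. This changes each loss by a factor between $1$ and $\epsilon^{-p}$. We write $\rho_t$ for the density of $y$ and put $\langle y\rangle=2+\|y\|$. Primes on functions denote derivatives in $\lambda$.

The variable $y$ has the law of $\lambda x_0+x_1$. The flow is $y'=V(y,\lambda)$, where $V=\mathbb E[x_0\mid y]$. With $\lambda_j=1/\tau_j-1$, the network steps become

$$y^{j+1}=T_j(y^j)=y^j+h_jV_{\theta_j}(y^j,\lambda_j),\qquad h_j=\lambda_{j+1}-\lambda_j=\Delta(1+\lambda_j)(1+\lambda_{j+1}).$$

For a mixture $\theta$, set $B_k=\lambda\Sigma_k(I+\lambda^2\Sigma_k)^{-1}$, $c_k=(I+\lambda^2\Sigma_k)^{-1}\mu_k$, and

$$\Gamma_k=\tfrac\lambda2y^\top B_ky+\lambda c_k\cdot y-\tfrac{\lambda^2}2\mu_k\cdot c_k-\tfrac12\log\det(I+\lambda^2\Sigma_k).$$

Gaussian conditioning gives posterior weights $\gamma_k\propto\pi_ke^{\Gamma_k}$ and

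$$V_\theta=\sum_k\gamma_k(B_ky+c_k),\qquad \lambda V_\theta=\nabla U_\theta,\qquad e^{U_\theta}=\sum_k\pi_ke^{\Gamma_k}=\mathbb E\,e^{\lambda x_0\cdot y-\lambda^2\|x_0\|^2/2}.$$

We use three consequences, uniformly in bounded $\theta$ and $\lambda\in[0,\lambda_\epsilon]$.

**Growth.** We have $\|V_\theta\|\le C\langle y\rangle$, so $\|y^j\|\le C\langle y^0\rangle$. Derivatives of $V_\theta$ and $\log\rho$ in $(y,\lambda)$ of any fixed order are at most $\langle y\rangle^C$, because softmax has bounded derivatives.

**Expansion.** We have $DV_\theta=\lambda\,\mathrm{Cov}(x_0\mid y)\succeq0$. Each $T_j$ is therefore a diffeomorphism with a 1-Lipschitz inverse, and $1\le\|DT_j\|_{\rm op}\le\det DT_j$.

**Parameter dependence.** Write $V_a=V_{\theta_a}$. For layers of $\mathcal E$,

$$\|V_\theta-V_a\|+\|DV_\theta-DV_a\|\le\langle y\rangle^C|\theta|_a.\tag{2}$$

If $|\theta|_a\ge1/8$, this follows from the growth bounds. Otherwise the weights are bounded below and the mean value theorem applies.

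### A.2 Proof of Proposition 4.1

Fix $t\in(\epsilon,1)$. Since $D_zv=I/t-DV/t^2$, condition (S) gives $0\preceq D^2U_\theta\preceq L'I$ for some finite $L'$. The limit

$$G(x)=\lim_{R\to\infty}R^{-2}U_\theta(Rx)=\max_k\tfrac\lambda2x^\top B_kx$$

is thus convex and semiconcave. Its restriction to any line is $C^1$.

Suppose that on some line the maximum switches from one quadratic to another. Their difference has a double zero at the switch, so it has constant sign. It is nonnegative on one side and nonpositive on the other, so it vanishes. Hence $G$ is a single quadratic on each line.

Choose a point where distinct forms take distinct values, and let $B_1$ attain the maximum there. On every line through this point, $G$ equals $\frac\lambda2x^\top B_1x$ locally, and hence everywhere. Thus $B_1\succeq B_k\succeq0$ for all $k$. Since $B_k$ and $\Sigma_k$ have the same range, the claim follows. □

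### A.3 Proof of Lemma 4.3

Put $b=\log\frac a{1-a}$ and $\kappa=\lambda^2/(1+\lambda^2)$. Then $u'=\lambda/(1+\lambda^2)$, and

$$V_a=u'(\gamma_1y_1,\gamma_2y_2),\qquad \ell_a:=\log\frac{\gamma_1}{\gamma_2}=b+\frac\kappa2(y_1^2-y_2^2)=b+2q\sinh u\sinh\zeta.\tag{3}$$

It follows that signs are preserved, $q'=0$, and $\zeta'=u'\tanh(\ell_a/2)$.

In each quadrant, $y_1^2=qe^{u+\zeta}$, $y_2^2=qe^{u-\zeta}$, and $dy=\frac12e^u\,dq\,d\zeta$. The joint density of $(q,\zeta)$ is therefore

$$\pi^{-1}\big(ae^{-q\cosh(\zeta-u)}+(1-a)e^{-q\cosh(\zeta+u)}\big).\tag{4}$$

This gives $g_a$, whose distribution function is $H_a+1-a$. Finally, $\partial_\zeta H_a=g_a$ and $\partial_uH_a=-g_a\tanh(\ell_a/2)$, so $H_a$ is conserved. □

### A.4 Estimates for the Two-Line Model

The densities $\rho_t^a$ for different $a$ agree within a factor of three. They satisfy $\rho_t^a\le e^{-q}$ and $\rho_t^a\le e^{-c\|y\|^2}$.

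For $q\ge1$, the marginal density of $q$ is of order $q^{-1/2}e^{-q}$, and

$$f_q(x)\asymp\sqrt q\,e^{-q(\cosh x-1)},\qquad F_q(-x)\le e^{-q(\cosh x-1)}\ \ (x\ge0),\qquad |q\,\partial_qF_q|\le1.\tag{5}$$

The second bound uses superadditivity of $\cosh x-1$ on $[0,\infty)$. For the third, let $Z\sim f_q$. Integration by parts gives $\mathbb E[Z\sinh Z]=1/q$, so

$$\mathbb EZ^2\le2\,\mathbb E(\cosh Z-1)\le1/q.$$

Now use $\partial_qF_q(x)=-\mathrm{Cov}(\mathbf 1_{Z\le x},\cosh Z-1)$.

Define the *strip* $\mathcal S=\{|y_1^2-y_2^2|\le1\}$. Let $\psi(y)=\phi(y_1^2-y_2^2)$, where $\phi$ is smooth and nondecreasing, equals $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$, and has $\phi(0)=1/2$.

Let $Q$ be large and $r\in[\epsilon,\epsilon+1/Q]$. At time $r$, a point of $\mathcal S$ with $q\in[Q-1,Q+2]$ has $|\zeta|\le1/Q$. Hence $\cosh(\zeta\pm u_r)\ge1+A-C/Q$, and (4) gives

$$\rho_r^a\big(\mathcal S\cap\{Q-1\le q\le Q+2\}\big)\le Ce^{-(1+A)Q}.\tag{6}$$

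By (5), $|H_a|\le C_1e^{-AQ}$ on this set. Since $H_a$ is conserved and increases with $\zeta$, inputs with $q\in I_Q:=[Q,Q+1]$ satisfy

$$\psi(X_a(y,r,t))=\begin{cases}1&\text{if }H_a>C_1e^{-AQ},\\0&\text{if }H_a<-C_1e^{-AQ}.\end{cases}\tag{7}$$

In both cases the image lies outside $\mathcal S$.

**Two-point reduction.** We use Le Cam's method (Tsybakov, 2009) with

$$\delta=\frac1{4\sqrt n},\qquad a_0=\tfrac12,\qquad a_1=\tfrac12+\delta.\tag{8}$$

The $n$-sample relative entropy is at most $4n\delta^2=1/4$, so the total variation distance is below $1/2$. Suppose every allowed output has loss at least $\eta$ under $a_0$ or under $a_1$. Then every learner has loss at least $\eta$ with probability at least $1/4$ under one of them.

## B Proofs in Section 5

### B.1 Proof of Theorem 5.1

*Step 1: the residual.* Let $\Phi=\Phi_{a',m}$ and $J=\det D_y\Phi$. Write $V_j=V_{a'}(y^j,\lambda_j)$, and let $N_j=(\partial_\lambda V_{a'}+DV_{a'}V_{a'})(y^j,\lambda_j)$. A dot denotes the $t$-derivative along the true trajectory, with $r$ fixed.

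Set $E_j=\dot y^j-\dot\lambda_jV_j$. Then $E_0=\dot\lambda_0(V_a-V_{a'})$ and $E_m=\mathcal D\Phi$. Differentiating a step gives

$$E_{j+1}=DT_j\,E_j+h_j\dot\lambda_jN_j-\dot\lambda_{j+1}(V_{j+1}-V_j).$$

Here $V_{j+1}-V_j=h_jN_j+O(\langle y\rangle^C/m^2)$ and $\dot\lambda_{j+1}-\dot\lambda_j=O(1/m)$. The last two terms therefore sum to $O(\langle y\rangle^C/m^2)$. Every partial product of the $DT_j$ has norm at most $J$, so

$$\|\mathcal D\Phi\|\le\langle y\rangle^CJ\,(|a-a'|+1/m).\tag{9}$$

*Step 2: the Jacobian.* Use (3) for the weight $a'$, together with $\|y\|^2\le2|y_1y_2|+|y_1^2-y_2^2|$. Since $\gamma_1\gamma_2\le1/4$ and $\gamma_1\gamma_2|\ell_{a'}|\le1$,

$$\operatorname{div}V_{a'}=u'(1+\gamma_1\gamma_2\kappa\|y\|^2)\le u'(C+q\sinh u).$$

Each step multiplies $y_k$ by $1+h_ju'(\lambda_j)\gamma_k$. The values $q_j$ along the network thus satisfy

$$q_{j+1}\le q_j\exp\big(h_ju'(\lambda_j)-u(\lambda_{j+1})+u(\lambda_j)\big).\tag{10}$$

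In particular, $q_j\le qe^{C/m}$. Summing the divergence bound gives

$$J\le\exp\Big(\sum_jh_j\operatorname{div}V_{a'}(y^j,\lambda_j)\Big)\le Ce^{(A+C/m)q}.\tag{11}$$

*Step 3: moments.* Let $1\le s<p_\epsilon$. For large $m$, the number $(s-1)(A+C/m)$ is bounded by a constant below one. Hence $\langle y\rangle^CJ^{s-1}\rho_t^a\le C_se^{-c_s\|y\|^2}$. Changing variables through $\Phi$ and using $\|\Phi(y)\|\le C\langle y\rangle$, we obtain

$$\mathbb E[\langle y\rangle^CJ^s]\le C_s\int e^{-c_s\|\Phi(y)\|^2}J\,dy\le C_s.\tag{12}$$

Together with (9), this proves (i).

For (ii), choose $s<s_1<p_\epsilon$. Since $\|\Phi-X_a\|\le C\langle y\rangle$, Hölder's inequality gives $\mathcal R_p\le C_s\mathcal R_{s_1}^{s/s_1}$. Apply (1) and (i).

For (iii), Step 1 and the case $s=1$ of Step 3 use only the growth and expansion bounds and a Gaussian upper bound on the density. These hold for every finite Gaussian mixture. □

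### B.2 Proof of Proposition 5.3

Fix $0<\lambda^-<\lambda^+<\lambda_\epsilon$. We first show that parameter errors become arbitrarily visible far from the origin.

**Lemma B.1.** *For every $M$ there is a compactly supported probability measure $\varpi$ on $\mathbb R^2\times\{\lambda^-,\lambda^+\}$ such that every layer of $\mathcal E$ satisfies*

$$\int\|V_\theta-V_a\|^2d\varpi\ge M|\theta|_a^2.$$

*Proof.* For large $R$, define $\varpi_R$ as follows. Choose $\lambda\in\{\lambda^\pm\}$ uniformly. With probability $1/2$, choose $y$ uniformly in the disk of radius $R$. Otherwise choose uniformly among the eight points with $\ell_a(y,\lambda)=0$ and $|y_2|\in\{R,2R\}$.

Suppose the inequality fails for layers $\theta=\theta(R)$ along a sequence $R\to\infty$. Implied constants below may depend on $M$ but not on $R$.

*Step 1: the limit.* Pass to a subsequence on which each $\Sigma_k$ converges and $R^{-2}\log\pi_k\to s_k\in[-\infty,0]$. On the unit disk, $R^{-2}U_\theta(Rx)$ converges uniformly to $\max_k(\frac\lambda2x^\top B_kx+s_k)$, with the limiting matrices $B_k$. Its gradient differs from that of $R^{-2}U_{\theta_a}(Rx)$ by $O(1/R)$ in $L^2$. Both limits vanish at zero, so

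$$\max_k\big(\tfrac\lambda2x^\top B_kx+s_k\big)=\tfrac\kappa2\max(x_1^2,x_2^2).$$

Polynomials that agree on a set of positive measure are identical. After relabeling, $\Sigma_k\to e_ke_k^\top$ and $s_k=0$.

Let $\sigma\ge|\theta|_a>0$ be the distance to $\theta_a$ in this labeling. By assumption, $\int\|V_\theta-V_a\|^2d\varpi_R=O(\sigma^2)$.

*Step 2: the covariances.* On the disk of radius $R/10$ centered at $Re_k/2$, both posteriors give the other label probability at most $e^{-cR^2}$. These two probabilities differ by $O(\sigma R^2e^{-cR^2})$. This is immediate if $\sigma\ge1/8$, and otherwise the logits differ by $O(\sigma R^2)$.

On that disk we therefore have $V_\theta-V_a=(B_k-B_k^a)y+O(\sigma)$, where $B_k^a$ belongs to $\theta_a$. Integrating gives $B_k-B_k^a=O(\sigma/R)$. Since $I-\lambda B_k=(I+\lambda^2\Sigma_k)^{-1}$, also $\Sigma_k-e_ke_k^\top=O(\sigma/R)$.

*Step 3: the means and weights.* At the atoms of $\varpi_R$, the true posterior is $(\frac12,\frac12)$. Thus

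$$V_\theta-V_a=(\gamma_1^\theta-\tfrac12)(B_1^a-B_2^a)y+O(\sigma).$$

The left side is $O(\sigma)$, and $\|(B_1^a-B_2^a)y\|\asymp R$. The difference of the two logits,

$$P(y)=P_0+\lambda(c_1-c_2)\cdot y+P_{11}y_1^2+P_{22}y_2^2+P_{12}y_1y_2,$$

is therefore $O(\sigma/R)$ at every atom. Taking signed averages over $(\pm y_1,\pm y_2)$ gives $c_1-c_2=O(\sigma/R^2)$ and

$$P_0-2bP_{11}/\kappa+(P_{11}+P_{22})y_2^2=O(\sigma/R),\qquad y_2\in\{R,2R\}.$$

Step 2 gives $P_{11}=O(\sigma/R)$, so $P_0=O(\sigma/R)$.

The bound on $c_1-c_2$ and Step 2 show that

$$\frac{\mu_{1,1}}{1+\lambda^2}-\mu_{2,1}\quad\text{and}\quad\mu_{1,2}-\frac{\mu_{2,2}}{1+\lambda^2}$$

are $O(\sigma/R)$ at both values of $\lambda$. Hence $\mu_1,\mu_2=O(\sigma/R)$. The formula for $\Gamma_k$ now gives $P_0=\log(\pi_1/\pi_2)-b+O(\sigma/R)$, so $\pi_1-a=O(\sigma/R)$.

Altogether $\sigma=O(\sigma/R)$, a contradiction. □

*Proof of Proposition 5.3.* Put $\eta=\mathcal R_1^a(\Phi)$. Since $W_a$ is bounded, we may assume that $\eta$ is small. By (2), $\|V_\theta(0,\lambda)-V_a(0,\lambda)\|^2\le C_2|\theta|_a^2$. Apply Lemma B.1 with $M=C_2+1$. Fix a box $\mathcal K=[-R,R]^2\times[\lambda^-,\lambda^+]$ containing the support of $\varpi$.

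*Step 1: the average layer.* Let $\bar V=m^{-1}\sum_jV_{\theta_j}$. Uniformly in the network and in $(y,\lambda_t)\in\mathcal K$,

$$\Phi-X_a=(t-r)t^{-2}(\bar V-V_a)(y,\lambda_t)+O((t-r)^2).$$

Integrating over $t-r\in[\tau,2\tau]$ for small $\tau$ gives $\tau^2\|\bar V-V_a\|_{L^1(\mathcal K)}\le C(\eta+\tau^3)$. Optimizing $\tau$ bounds this norm by $C\eta^{1/3}$. The $C^3(\mathcal K)$ norm is uniformly bounded, so interpolation yields

$$\|\bar V-V_a\|_{C^2(\mathcal K)}\le C\eta^c.$$

*Step 2: the variance of the layers.* The function $Z=e^{U_\theta}$ solves $\lambda\partial_\lambda Z=y\cdot\nabla Z-\Delta_yZ$. Taking the gradient of its logarithm gives

$$\nabla\|V_\theta\|^2=\mathcal AV_\theta,\qquad \mathcal A=-\partial_\lambda+\lambda^{-1}(y\cdot\nabla-\Delta_y).$$

This is the classical Cole–Hopf identity, equivalent to the score Fokker–Planck equation (Lai et al., 2023). The operator $\mathcal A$ is linear. Hence $S=m^{-1}\sum_j\|V_{\theta_j}-V_a\|^2$ satisfies

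$$\nabla S=\mathcal A(\bar V-V_a)-2\nabla\big(V_a\cdot(\bar V-V_a)\big)=O(\eta^c)\quad\text{on }\mathcal K.$$

By the choice of $M$,

$$\frac1m\sum_j|\theta_j|_a^2\le\int\big(S(y,\lambda)-S(0,\lambda)\big)d\varpi\le C\eta^c.$$

Thus $w:=m^{-1}\sum_j|\theta_j|_a\le C\eta^c$.

*Step 3: the depth.* Put $t_0=\max(\epsilon,2/3)$. Consider $y\in[1,2]^2$ and $r,t\in[t_0,1]$ with $t-r\ge(1-t_0)/2$. On this set, (2) and Grönwall's inequality give $\|\Phi-\Phi_{a,m}\|\le Cw$.

At these times $u''\ge c$. By (10), $\Phi_{a,m}$ decreases $q$ by at least $c/m$. The exact flow preserves $q$, so $\|\Phi_{a,m}-X_a\|\ge c/m$. Integrating gives $1/m\le C(\eta+w)$. □

### B.3 The Cost of Crossing the Strip

Let $p>p_\epsilon$ and $\beta=(p-1)A-1>0$. For a candidate map $\Phi$ and a weight $a'$, define

$$M_{a'}(r)=e^Q\,\mathbb E_{y\sim\mathcal N(0,I)}\Big[\mathbf 1_{q\in I_Q}\big|\psi(\Phi(y,r,1))-\psi(X_{a'}(y,r,1))\big|\Big].$$

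This measures the mass at level $Q$ that $\Phi$ sends to the wrong side of the strip.

**Lemma B.2.** *There is $C_0$ such that the following holds for large $Q$. Suppose that $\Phi\in\mathcal E$ has $W_a(\Phi)\le Q^{-C_0}$, or that $\Phi=X_a$. Then for every $a'\in[1/4,3/4]$,*

$$\mathcal L_p^{a'}(\Phi)\ge Q^{-C}e^{\beta Q}\int_\epsilon^{\epsilon+1/Q}M_{a'}(r)^p\,dr.$$

*Proof. Step 1: little mass lands in the strip.* Fix $r\in[\epsilon,\epsilon+1/Q]$ and a starting time $t\in[r,1]$. Choose $C_3$ so large that

$$\mathbb E\big[\langle y\rangle^{p/(p-1)}\mathbf 1_{\|y\|^2>C_3Q}\big]\le e^{-(1+A)Q}$$

under every $\rho_t^{a'}$. Consider an input with $\|y\|^2\le C_3Q$.

The function $\Lambda=\log\rho^a$ satisfies $\partial_\lambda\Lambda+V_a\cdot\nabla\Lambda+\operatorname{div}V_a=0$. Taylor expansion of one step gives

$$\begin{aligned}&\Lambda(y^{j+1},\lambda_{j+1})-\Lambda(y^j,\lambda_j)+\log\det DT_j\\&\qquad=h_j\big[(V_{\theta_j}-V_a)\cdot\nabla\Lambda+\operatorname{div}(V_{\theta_j}-V_a)\big]+O(Q^C/m^2).\end{aligned}$$

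By (2), the sum over $j$ is $O(Q^CW_a)$. The same expansion of the conserved function $e^{-u}y_1y_2$ gives $|q_m-q_0|\le Q^CW_a$. Neither estimate compares two trajectories, so no exponential factor appears.

For large $C_0$, it follows that $|q_m-q_0|\le1$ and

$$\rho_t^a(y)\le2\rho_r^a(\Phi(y))\det D_y\Phi(y).$$

Both statements also hold for $\Phi=X_a$. Change variables through the injective map $\Phi$ and apply (6). Since $\|\nabla\psi(x)\|\le C\|x\|\mathbf 1_{\mathcal S}(x)$ and $\rho^{a'}\le3\rho^a$,

$$\mathbb E_{\rho_t^{a'}}\big[\mathbf 1_{q\in I_Q}\|\nabla\psi(\Phi(y,r,t))\|^{p/(p-1)}\big]\le Q^Ce^{-(1+A)Q}.\tag{13}$$

*Step 2: misplaced mass crosses the strip.* Let $y(t)$ be a trajectory of the flow of $P_{a'}$. The boundary condition gives

$$\psi(\Phi(y(1),r,1))-\psi(y(r))=\int_r^1\nabla\psi(\Phi)\cdot\mathcal D\Phi\,dt,$$

where the integrand is evaluated at $(y(t),r,t)$. The event $q\in I_Q$ is invariant along the trajectory. Hölder's inequality and (13) yield

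$$e^{-pQ}M_{a'}(r)^p\le\big(Q^Ce^{-(1+A)Q}\big)^{p-1}\int_r^1\mathbb E\|\mathcal D\Phi\|^p\,dt.$$

Now $(1+A)(p-1)-p=\beta$. Integrate over $r$, using that the time density is at least one. □

### B.4 Proof of Theorem 5.4

At $t=1$ we have $H_a=F_q(\zeta)-(1-a)$, and $F_q(\zeta)$ is uniform given $q$. By (7), two flows $X_a$ and $X_{a'}$ send a conditional mass of at least $|a-a'|-2C_1e^{-AQ}$ to opposite sides of the strip. For every $\Phi$ and $r\in[\epsilon,\epsilon+1/Q]$, this gives

$$M_a(r)+M_{a'}(r)\ge cQ^{-1/2}\big(|a-a'|-2C_1e^{-AQ}\big).\tag{14}$$

Take $a_0,a_1,\delta$ from (8), and let $Q=C_4\log n$ with $C_4$ large. If $W_{a_0}(\Phi)\le Q^{-C_0}$, then Lemma B.2 and (14) give

$$\mathcal L_p^{a_0}(\Phi)+\mathcal L_p^{a_1}(\Phi)\ge Q^{-C}e^{\beta Q}\delta^p\ge2.$$

By (1) and Proposition 5.3, this condition on $W_{a_0}$ holds whenever $\mathcal L_p^{a_0}(\Phi)<(\log n)^{-C_5}$, for a large constant $C_5$. Every network therefore has loss at least $(\log n)^{-C_5}$ under $a_0$, or at least $1$ under $a_1$. The two-point reduction completes the proof. □

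### B.5 Proof of Theorem 5.2

For $\Phi=X_{a'}$ we have $M_{a'}=0$. Lemma B.2 and (14), with $Q\to\infty$, give $\mathcal L_p^a(X_{a'})=\infty$.

For the first claim, assume $a>1/2$ by symmetry. Constants may now depend on $a$, and we omit it from $H,g,\ell$. Let $\Phi=\Phi_{a,m}$ and $Q=m^{c_0}$, where $c_0>0$ is small. Fix $t=1$ and $r\in[\epsilon,\epsilon+1/Q]$.

*Step 1: the separating trajectory.* Let $y_*(\lambda)$ be the exact trajectory in the positive quadrant with $q=Q+1/2$ and $H=0$. Since $H>0$ at $\zeta=0$, this trajectory has $\zeta<0$. The equation $H=0$ gives

$$e^\ell=\frac{(f_q/F_q)(\zeta-u)}{(f_q/F_q)(-\zeta-u)}\ge1,$$

because $f_q/F_q$ decreases by log-concavity. Hence $\zeta'\ge0$.

Initially $F_q(\zeta)=1-a\ge1/4$. Chebyshev's inequality and the variance bound in Appendix A.4 give $\zeta\ge-2/\sqrt q$ there. Therefore $-2/\sqrt q\le\zeta<0$ along the whole trajectory.

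*Step 2: its Euler preimage.* Set $y^m=y_*(\lambda_r)$ and $y^j=T_j^{-1}(y^{j+1})$. Each inverse is 1-Lipschitz, and each local truncation error is at most $Q^C/m^2$. Thus

$$\|y^j-y_*(\lambda_j)\|\le Q^C/m.$$

Near $y_*$, derivatives of $H$ of any fixed order are at most $Q^C$. Compare each Euler step with the exact trajectory from $y^j$, along which $H$ is constant. This gives

$$H(y^j,\lambda_j)-H(y^{j+1},\lambda_{j+1})=\tfrac12h_j^2(\nabla H\cdot y_*'')(\lambda_j)+O(Q^C/m^3).$$

Summing, and using $H(y^m,\lambda_r)=0$, we obtain

$$H(y^0,0)=\frac\Delta2\,\mathcal I+O(Q^C/m^2),\qquad \mathcal I=\int_0^{\lambda_r}(1+\lambda)^2\,\nabla H\cdot y_*''\,d\lambda.\tag{15}$$

*Step 3: the leading term is positive.* Along an exact trajectory, $y_k''/y_k=(u'\gamma_k)'+(u'\gamma_k)^2$. Hence

$$\nabla H\cdot y_*''=g\,(\zeta''+u'\zeta')+q\,\partial_qH\,\big(u''+u'^2(\gamma_1^2+\gamma_2^2)\big).$$

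The last term is $O(1)$ by (5), and $gu'\zeta'\ge0$. Step 1 and the bound $g\le C\sqrt q$ give $\int g\zeta'\,d\lambda\le C$.

Integrate the term $g\zeta''$ by parts. The boundary term vanishes at $\lambda=0$ and is nonnegative at $\lambda_r$. Thus

$$\mathcal I\ge\int_0^{u_r}(1+\lambda)^2\Big(-\frac{dg}{du}\Big)\zeta'\,du-C,$$

where $dg/du$ is the derivative along $y_*$. The continuity equation gives

$$-\frac{dg}{du}=g\,\partial_\zeta\tanh(\ell/2)=\frac{g\,q\sinh u\cosh\zeta}{\cosh^2(\ell/2)}\ge0.$$

Restrict the integral to $u\in[\sigma/\sqrt q,\,2\sigma/\sqrt q]$, for a small fixed $\sigma>0$. By (3) and Step 1, $|\ell-b|\le C\sigma\le b/2$ there. On this interval,

$$g\ge c\sqrt q,\qquad -dg/du\ge cq,\qquad \zeta'=u'\tanh(\ell/2)\ge cq^{-1/4}.$$

Consequently $\mathcal I\ge cq^{1/4}-C\ge1$ for large $m$. For small $c_0$, (15) gives $H(y^0,0)\ge c/m$.

*Step 4: a set of misplaced inputs.* On the disk of radius $m^{-2}$ around $y^0$, we have $q\in I_Q$ and $H\ge c/m>C_1e^{-AQ}$. By (7), $\psi(X_a)=1$ on this disk.

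Each $T_j$ preserves the positive quadrant. By (3), its Jacobian there has positive diagonal entries and nonpositive off-diagonal entries. Decreasing $y_1$ and increasing $y_2$ therefore has the same effect on the output. On one quarter of the disk,

$$\psi(\Phi(y,r,1))\le\psi(y_*(\lambda_r))\le\tfrac12.$$

The Gaussian density on the disk is at least $ce^{-Q}$, because $|\zeta|\le C/\sqrt Q$. Thus $M_a(r)\ge cm^{-4}$.

Finally, $W_a(\Phi)=1/m\le Q^{-C_0}$ for small $c_0$. Lemma B.2 gives $\mathcal L_p^a(\Phi)\ge m^{-C}\exp(\beta m^{c_0})$, which proves the claim. □

## C Proofs in Section 6

### C.1 Lower Bounds in Theorem 6.1

By (1), it suffices to treat regression loss. Use the pair (8). The triangle inequality and comparability of the densities give

$$\mathcal R_p^{a_0}(\Phi)+\mathcal R_p^{a_1}(\Phi)\ge c\,\mathcal R_p^{a_0}(X_{a_1}).$$

By the two-point reduction, it remains to bound the right side from below.

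*The parametric bound.* Let $\tilde\zeta$ be the output coordinate of $X_a$. Differentiate the conservation law for $H_a$ at $a=1/2$, $q=1$, $\zeta=0$, and $(r,t)=(\epsilon,1)$. This gives

$$\partial_a\tilde\zeta=\frac{1-2F_1(-u_\epsilon)}{f_1(u_\epsilon)}>0.$$

By continuity, $\|X_{a_1}-X_{a_0}\|\ge c\delta$ on a fixed set of positive measure. Hence $\mathcal R_p^{a_0}(X_{a_1})\ge c\delta^p$.

*The bottleneck bound.* Take $Q=A^{-1}\log(1/\delta)+C$, so that $C_1e^{-AQ}<\delta/6$. Restrict to $q\in I_Q$, $r\le\epsilon+1/Q$, and $t\ge1-1/Q$. Then $u_t\le C/Q^2$, and at the input

$$\partial_aH_a=F_q(\zeta-u_t)+F_q(-\zeta-u_t)\ge1-2u_tf_q(0)\ge\tfrac12.$$

Inputs with $H_{a_0}\in[-\delta/3,-\delta/6]$ have conditional probability $\delta/6$ and satisfy $H_{a_1}\ge\delta/6$. By (7), their two images lie on opposite sides of $\mathcal S$. Both images have $|y_1y_2|\le CQ$, so they are at least $c/\sqrt Q$ apart. Therefore

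$$\mathcal R_p^{a_0}(X_{a_1})\ge\delta e^{-Q}Q^{-C}\ge\delta^{p_\epsilon}(\log n)^{-C}.$$

*Higher rank.* Let $y_1,y_2\in\mathbb R^{d^*}$, and define $q,\zeta,\mathcal S$ through their norms. Equation (3) is unchanged, and (4) acquires a factor proportional to $q^{d^*-1}$. The conditional density and the conservation of $q$ and $H_a$ are therefore unchanged.

Now $q$ is distributed as a product of two independent $\chi_{d^*}$ variables. For large $d^*$, it lies in $[d^*/2,2d^*]$ with probability at least $1/2$. Repeat the bottleneck argument on this range, with $Q=d^*$ in the time restrictions. On the strip, (5) gives $|H_a|\le Ce^{-Ad^*/2}$. This is below $\delta/6$ when $n\le e^{Ad^*/2}$ and $d^*$ is large. Hence $\mathcal R_p^{a_0}(X_{a_1})\ge(d^*)^{-C}\delta$, which proves (ii). □

### C.2 Upper Bounds in Theorem 6.1

Let $\hat a$ be the fraction of samples on the first axis, clipped to $[1/4,3/4]$. Keep $\delta$ from (8), and put $m=\lceil1/\delta\rceil$ and $Z=1+|\hat a-a|/\delta$. By Hoeffding's inequality, each moment of $Z$ is bounded uniformly in $n$ and $a$.

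Theorem 5.1 and (1), applied to $\Phi_{\hat a,m}$, give every upper bound except the one for transport loss with $p\ge p_\epsilon$. For that case we deliberately let the estimator place mass between the lines when $q$ is large.

*Construction.* Define $\tilde\Phi$ by preserving $q$ and the signs, and by choosing the output coordinate $\tilde\zeta$ to solve

$$H_{\hat a}(q,\tilde\zeta,u_r)+\delta\tilde\zeta=H_{\hat a}(q,\zeta,u_t)+\delta\zeta.\tag{16}$$

The solution is unique and smooth for $q>0$. Since $|\partial_uH_{\hat a}|\le\partial_\zeta H_{\hat a}$, we have $|\tilde\zeta-\zeta|\le u_\epsilon$. Hence $\|\tilde\Phi\|\le C\|y\|$.

Let $Q=A^{-1}\log(1/\delta)$. Take a smooth cutoff $\chi(q)\in[0,1]$ that equals $0$ for $q\le Q$ and $1$ for $q\ge Q+1$. The estimator

$$\hat\Phi=(1-\chi(q))\,\Phi_{\hat a,m}+\chi(q)\,\tilde\Phi$$

is a candidate map. Since $\mathcal Dq=0$ for every $a$, its residual is the same convex combination of the two residuals.

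*Small $q$.* For $q\le Q+1$, (11) gives $J\delta\le C$. By (9) and (12), for each $s\in[1,p_\epsilon)$,

$$\mathbb E\big[\|\mathcal D\Phi_{\hat a,m}\|^p\mathbf 1_{q\le Q+1}\big]\le Z^p\,\mathbb E[\langle y\rangle^C(J\delta)^s]\le C_sZ^p\delta^s.$$

*Large $q$.* Differentiate (16) along the true flow:

$$\big(g_{\hat a}(\tilde\zeta,u_r)+\delta\big)\frac{d\tilde\zeta}{du_t}=g_{\hat a}(\zeta,u_t)\Big(\tanh\frac{\ell_a}2-\tanh\frac{\ell_{\hat a}}2\Big)+\delta\tanh\frac{\ell_a}2.$$

For $q\ge Q\ge1$, the right side is $O(\sqrt q\,Z\delta)$. With $\omega=\delta/(g_{\hat a}(\tilde\zeta,u_r)+\delta)\le1$, this gives

$$\|\mathcal D\tilde\Phi\|\le CZ\|y\|^2\omega.$$

Differentiating (16) in $\zeta$ and using $g_a\le3g_{\hat a}$ gives $g_a(\zeta,u_t)\,\omega\le3\delta\,\partial_\zeta\tilde\zeta$. When $\|y\|\le\log n$ and $q\ge1$, we have $|\zeta|\le\log n$. Integrating in $\zeta$ yields

$$\mathbb E\big[\omega^p\mathbf 1_{\|y\|\le\log n}\mid q\big]\le C\delta\log n.$$

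The region $\|y\|>\log n$ contributes at most $CZ^pe^{-c\log^2n}$ to the loss. Also, $\Pr(q\ge Q)\le C\delta^{1/A}$. The total contribution of $\tilde\Phi$ is thus at most $Z^p\delta^{p_\epsilon}(\log n)^C$.

Averaging over the sample gives $\mathbb E\,\mathcal L_p^a(\hat\Phi)\le C_sn^{-s/2}$ for every $s\in[1,p_\epsilon)$, uniformly in $a$. This completes the proof. □
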